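# Boolean Task Composition Is Minimax Rate-Optimal Under Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boolean task algebra lets an agent solve any logical combination of learned goal-reaching tasks optimally, provided that the dynamics are deterministic. Under stochastic dynamics, exact optimality is known to require exponentially many policies. We remove the determinism assumption and determine how much return composition loses. Suppose that there are $n$ goals, that an optimal policy makes $T$ random transitions on average, and that any one random outcome can be corrected at expected cost at most $L$. We prove that the composed policy has regret at most $L\sqrt{T\log n/2}$. The constant is sharp, and $\log n$ can be replaced by the entropy of the goal that the optimal policy reaches. In the worst case, no method that stores fewer than $2^{n^{1/4}-1}$ bits per state improves on Boolean composition by more than a constant factor. For long episodes and any budget of $B$ bits per state between $n^2$ and $2^{\Omega(n)}$, the minimax regret is $\Theta\big(L\sqrt{T\log(n/\log B)}\big)$.

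## 1 Introduction

A reinforcement learning (RL) agent that stays in one environment may be given far more tasks than it can afford to learn separately. *Composition* addresses this by building the value function of a new task from those of old ones (Todorov, 2009; Van Niekerk et al., 2019).

Nangue Tasse et al. (2020) showed that composition can cover all of propositional logic. Their main theorem states that negation, disjunction and conjunction of tasks correspond to pointwise operations on *extended* value functions. An optimal policy is then obtained by maximising over goals. Their proofs require deterministic dynamics, although their experiments suggest that the method remains close to optimal when actions slip.

Later work has not explained this observation. The stochastic guarantee of Nangue Tasse et al. (2022) is on the scale of the whole reward range. Terrés-Caballero and van Hoof (2026) construct a stochastic environment in which every nonempty set of goals has its own optimal action, so that no small library of policies is exactly optimal. This leaves open how far from optimal composition is, and whether a larger representation would do better. Our contributions are the following:

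1. *Zero-shot composition without determinism:* We extend the composition theorem to all finite stochastic shortest path problems. With a large enough penalty the algebraic identities remain exact. The composed policy obeys a regret bound that vanishes under deterministic dynamics, grows as the square root of the accumulated noise, and has the best possible constant.

2. *Minimax optimality:* We prove a lower bound for every composition method, whatever it stores at a state and however it uses it. Boolean composition needs $O(n\log n)$ bits per state, and is within a constant factor of the best method that uses about $2^{n^{1/4}}$ bits.

3. *Memory against regret:* For long episodes, we determine the minimax regret up to a constant factor for budgets ranging from polynomial to exponential. It is attained by composing over blocks of goals.

We apply the results to slippery grid worlds such as the Four Rooms domain (Sutton et al., 1999). A task that takes $N$ steps optimally takes $N+O(\sqrt{N\log N})$ steps under composition, whatever the walls and the number of goals.

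## 2 Preliminaries

An *environment* has a finite state space $\mathcal S$, a finite action space $\mathcal A$, and a set $\mathcal G\subseteq\mathcal S$ of $n$ goals. Taking action $a$ in a state $s\in\mathcal S^-=\mathcal S\setminus\mathcal G$ gives reward $r_{s,a}$ and a next state drawn from $\rho_{s,a}$. We write $\rho_{s,a}V$ for the mean of $V$ under $\rho_{s,a}$.

The episode ends at the first time $\tau$ that a goal is entered, and then pays a terminal reward $f(s_\tau)$. If terminal rewards depend on a final action, we regard each goal–action pair as a goal.

Policies are stationary and deterministic unless stated otherwise. A policy is *proper* if $\tau<\infty$ almost surely from every state. It then has $\mathbb E\tau<\infty$ and value
$$V^\pi_f(s)=\mathbb E_\pi\Big[\sum_{t<\tau}r_{s_t,a_t}+f(s_\tau)\ \Big|\ s_0=s\Big].$$

We make the standard stochastic shortest path assumption throughout.

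**Assumption 1.** *A proper policy exists. Under every improper policy there is a state from which the expected sum of the first $k$ rewards tends to $-\infty$ as $k\to\infty$.*

Bertsekas and Tsitsiklis (1991) prove the following under this assumption. For every $f$, some proper policy is optimal from all states. The optimal value function equals $f$ on $\mathcal G$, and on $\mathcal S^-$ it satisfies
$$V_f^*(s)=\max_aQ^*_f(s,a),\qquad Q_f^*(s,a)=r_{s,a}+\rho_{s,a}V^*_f. \tag{1}$$

The *regret* of $\pi$ at $s$ is $V^*_f(s)-V^\pi_f(s)$. Logarithms are natural unless a base is shown, and $[k]=\{1,\dots,k\}$.

## 3 Boolean Composition Under Stochastic Dynamics

In this section we recall the task algebra and check that its identities survive noise. We then prove the main result, which concerns the policy extracted from a composed value function. All proofs are in the supplementary material.

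### 3.1 Tasks and Extended Value Functions

The next two definitions are due to Nangue Tasse et al. (2020).

**Definition 1.** Fix functions $r_\varnothing\le r_{\mathcal U}$ on $\mathcal G$. A *task* $M$ is a terminal reward $r_M$ with $r_\varnothing\le r_M\le r_{\mathcal U}$. The operators on tasks are
$$r_{\neg M}=r_{\mathcal U}+r_\varnothing-r_M,\qquad r_{M_1\vee M_2}=\max\{r_{M_1},r_{M_2}\},\qquad r_{M_1\wedge M_2}=\min\{r_{M_1},r_{M_2}\}.$$
When $r_\varnothing$ and $r_{\mathcal U}$ are constants, the *Boolean task* $M_G$ pays $r_{\mathcal U}$ on $G\subseteq\mathcal G$ and $r_\varnothing$ elsewhere.

**Definition 2.** Fix a penalty $\bar r<\min_g r_\varnothing(g)$. Let $f_{M,g}$ equal $r_M(g)$ at $g$ and $\bar r$ at every other goal. The *extended value functions* of $M$ are
$$\bar Q^*_M(s,g,a)=Q^*_{f_{M,g}}(s,a),\qquad \bar V^*_M(s,g)=V^*_{f_{M,g}}(s).$$
On extended $Q$-value functions, $\vee$ and $\wedge$ are the pointwise maximum and minimum, and $\neg\bar Q^*=\bar Q^*_{\mathcal U}+\bar Q^*_\varnothing-\bar Q^*$. A *composed policy* for $M$ is any policy with
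$$\hat\pi(s)\in\arg\max_a\max_g\bar Q^*_M(s,g,a).$$

We abbreviate $V_{r_M}$ to $V_M$.

**Theorem 1.** *Every environment has a constant $x_0\ge0$ such that, if $\bar r\le\min_g r_\varnothing(g)-x_0$, then for all tasks $M_1,M_2$,*

1. $\bar Q^*_{\neg M_1}=\neg\bar Q^*_{M_1}$,
2. $\bar Q^*_{M_1\vee M_2}=\bar Q^*_{M_1}\vee\bar Q^*_{M_2}$,
3. $\bar Q^*_{M_1\wedge M_2}=\bar Q^*_{M_1}\wedge\bar Q^*_{M_2}$.

*The condition on $\bar r$ is needed only for the negation of tasks that are not Boolean.*

A composed policy for any Boolean expression is therefore still available without learning. What noise breaks is the identity $V^*_M=\max_g\bar V^*_M(\cdot,g)$, on which optimality rests. An optimal agent can wait to see where the noise takes it before choosing a goal, whereas each $\bar V^*_M(\cdot,g)$ commits to a goal at once.

### 3.2 Measuring Noise

We use one quantity for the severity of the noise and two for its frequency.

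**Definition 3.** An environment has *slip cost at most* $L\ge0$ if the following holds for any two distinct states $x,y$ in the support of the same $\rho_{s,a}$. Some policy started at $x$ reaches $y$ almost surely before the episode ends, and collects expected reward at least $-L$ on the way.

Deterministic environments have slip cost $0$. The definition compares only outcomes of the same action, so the agent's own decisions may be irreversible.

**Lemma 1.** *If the slip cost is at most $L$, then $|V^*_f(x)-V^*_f(y)|\le L$ for every terminal reward $f$ and all $x,y$ in the support of the same $\rho_{s,a}$.*

**Definition 4.** Let $p(s,a)=1-\max_y\rho_{s,a}(y)$. For a proper policy and a start state, the expected numbers of *random transitions* and of *slips* are
$$T=\mathbb E\sum_{t<\tau}\mathbf 1\{p(s_t,a_t)>0\},\qquad K=\mathbb E\sum_{t<\tau}p(s_t,a_t).$$

Thus $K\le T\le\mathbb E\tau$. The next lemma bounds the advantage of postponing a choice between terminal rewards.

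**Lemma 2.** *Let $f=\max_{i\in[m]}f_i$, and choose $\iota:\mathcal G\to[m]$ with $f_{\iota(g)}(g)=f(g)$. Put $W=\max_iV^*_{f_i}$ and*
$$\ell(s,a)=\max_{i}\ \max_{x,y\in\operatorname{supp}\rho_{s,a}}\big(V^*_{f_i}(x)-V^*_{f_i}(y)\big).$$
*Let $\pi$ be a proper policy started at $s$, and let $H$ be the Shannon entropy of $\iota(s_\tau)$ under $\pi$.*

1. *Every policy $\hat\pi$ that is greedy for $\max_iQ^*_{f_i}$ is proper, and $V_f^{\hat\pi}\ge W$.*
2. *We have $V^\pi_f(s)-W(s)\le\sqrt{\tfrac12H\,\mathbb E_\pi\sum_{t<\tau}\ell(s_t,a_t)^2}$.*
3. *If $\ell\le L$ everywhere, then $V^\pi_f(s)-W(s)\le2L\min\{K,\sqrt{KH}\}$, with $K$ computed under $\pi$.*

### 3.3 From Value Functions to Policies

Let $\ell_M(s,a)$ be the largest difference $\bar V^*_M(x,g)-\bar V^*_M(y,g)$ over goals $g$ and states $x,y\in\operatorname{supp}\rho_{s,a}$. The following is our main theorem.

**Theorem 2.** *Let $M$ be any task and $\hat\pi$ a composed policy for $M$. Then $\hat\pi$ is proper. Let $\pi^*$ be a proper policy that is optimal from $s\in\mathcal S^-$, and let $H\le\log n$ be the entropy of the goal at which it terminates. Then*
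$$V^*_M(s)-V_M^{\hat\pi}(s)\ \le\ V^*_M(s)-\max_g\bar V^*_M(s,g)\ \le\ \sqrt{\frac H2\,\mathbb E_{\pi^*}\sum_{t<\tau}\ell_M(s_t,a_t)^2}.$$
*If the slip cost is at most $L$, then, with $T$ and $K$ computed under $\pi^*$,*
$$V^*_M(s)-V_M^{\hat\pi}(s)\ \le\ L\min\Big\{\sqrt{TH/2},\ \ 2\sqrt{KH},\ \ 2K\Big\}. \tag{2}$$

The first bound holds in every environment, though it can be large when a slip may end the episode. The right side of (2) does not involve the reward range, the penalty, the number of states or the length of the Boolean expression.

Under deterministic dynamics the bounds are zero, so Theorems 1 and 2 recover optimal zero-shot composition. We can also say exactly when maximising over goals recovers the optimal value.

**Corollary 1.** *For $s\in\mathcal S^-$, we have $V^*_M(s)=\max_g\bar V^*_M(s,g)$ if and only if some proper policy that is optimal from $s$ terminates at a single goal almost surely.*

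The constant in the first term of (2) cannot be improved.

**Theorem 3.** *For every $\delta\in(0,1)$ there is a $C$ such that the following holds for all $L>0$ and all integers $n\ge C$ and $T\ge C\log n$. There is an environment with $n$ goals, two actions and slip cost at most $L$, whose only randomness is at most $T$ fair coin flips per episode. For some Boolean task and start state, and for every penalty, every composed policy has regret at least*
$$(1-\delta)\,L\sqrt{T\log n/2}.$$

## 4 Zero-shot Transfer in Slippery Grid Worlds

We now specialise to the kind of domain in which Nangue Tasse et al. (2020) observed near-optimal behaviour.

The agent occupies a finite connected set of cells of $\mathbb Z^2$ with graph diameter $D$. A move goes in the chosen cardinal direction with probability $1-p$, where $p<1/2$, and otherwise in another cardinal direction. A blocked move has no effect. A fifth action, taken in a goal cell, ends the episode at that goal, and has no effect elsewhere. Every action has reward $-1$.

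**Corollary 2.** *Let $G\ne\varnothing$ and $r_{\mathcal U}-r_\varnothing>D/(1-2p)$. Every composed policy for $M_G$ terminates in $G$ almost surely. If an optimal policy takes $N$ steps on average from some cell, then the composed policy takes on average at most*
$$N+\frac{4}{1-2p}\sqrt{p\,N\,\min\{\log|G|,\ 2+2\log(N+1)\}}$$
*steps from that cell.*

The logical specification is therefore always met. For fixed $p$, the relative excess in path length tends to zero as $N$ grows, uniformly over maps and goal sets.

## 5 Composition with Larger Representations

Theorem 3 concerns one particular method. An agent could instead store more value functions, or successor features, and combine them by a different rule. The following model covers these options.

**Definition 5.** A *$B$-bit composition scheme* has two parts.

- An *encoder* sees the environment and the constants $r_\varnothing\le r_{\mathcal U}$, and assigns a $B$-bit string to each state.
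- A *decision rule*, which is the same for all environments and may be randomised, receives a set $G\subseteq\mathcal G$. It chooses each action from $G$, the history so far, and the strings of the states visited so far, including the current one.

Neither part is limited in computation. With two actions, a library of $k$ $Q$-value functions stored to $d$ bits and combined by any pointwise rule is a $2kd$-bit scheme. Planning with a global model after the task is revealed is outside the definition.

Let $\mathcal R(n,T,L,B)$ be the infimum, over $B$-bit schemes, of the worst-case regret. The worst case is over Boolean tasks, start states, and environments with goal set $[n]$, two actions, slip cost at most $L$, and at most $T$ random transitions on every trajectory.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $L>0$, let $n\ge C$, $T\ge1$ and $B\ge n^2$ be integers, and put $b=\lfloor\log_2B\rfloor+1$.*

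1. *If $b\le n^{1/4}$, then*
$$\mathcal R(n,T,L,B)=\Theta\big(L\min\{T,\sqrt{T\log n}\}\big),$$
*and the composed policy of Definition 2 attains this rate.*

2. *If $b\le n/C$ and $T\ge n/b$, then*
$$\mathcal R(n,T,L,B)=\Theta\big(L\sqrt{T\log(n/b)}\big).$$

*The implied constants are absolute. The lower bounds hold even when every goal can be reached with certainty from every non-terminal state.*

The scheme that attains the second rate divides the goals into blocks of about $b/4$ goals. It learns every Boolean task whose desired goals lie within one block, and treats a new task as the disjunction of its restrictions to the blocks.

The hard instances have $r_{\mathcal U}-r_\varnothing=LT$. Taking $T$ and $n/b$ bounded in the second part shows that $2^{\Omega(n)}$ bits per state are needed even to bring the regret below a fixed fraction of this reward gap.

## 6 Related Work

Todorov (2009) composed optimal controllers in linearly solvable MDPs, and Van Niekerk et al. (2019) obtained optimal disjunction under deterministic dynamics. Nangue Tasse et al. (2020) introduced the algebra and the theorem that we extend. Nangue Tasse et al. (2022) treat discounted stochastic tasks, with a bound in terms of the reward range and the discount horizon. Adamczyk et al. (2023) give two-sided bounds for general compositions, in which the correction is the value function of an auxiliary task.

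The closest work is that of Terrés-Caballero and van Hoof (2026). Following an observation of Nangue Tasse et al. (2022), they show that each goal's slice of a Boolean task's extended value function is a slice of the universal or the empty task. The Boolean case of Theorem 1 is this same observation. Their stochastic counterexample uses exponentially many actions and rules out exact optimality for small policy libraries. Theorem 4 uses two actions, applies to approximate optimality and arbitrary encodings, and has matching upper bounds.

Several of our tools come from elsewhere. The first part of Lemma 2 is the generalised policy improvement argument of Barreto et al. (2017). The second adapts the entropy bound of Russo and Zou (2016) on selection bias to stopped martingales. Theorem 3 embeds the random-experts lower bound of Cesa-Bianchi et al. (1997) in an MDP. Hiding bits in a family of nearly disjoint sets is familiar from lower bounds for sketching valuation functions (Badanidiyuru et al., 2012). The additional difficulty in Theorem 4 is that the agent may overrule any random outcome at cost $L$.

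## 7 Conclusion

We have shown that Boolean composition does not need deterministic dynamics. When slips can be corrected at bounded cost, its regret grows only as the square root of their number, and far larger representations improve on it by at most a constant factor in the worst case.

Our results assume finite environments and exactly learned value functions. The hard instances in Theorem 4 have very many states, so better rates may hold in structured domains. We have not determined the leading constant in that theorem, or the rate when $b>n^{1/4}$ and $T<n/b$.

## Broader Impact

This work is theoretical. Its strongest guarantees require that random outcomes can be corrected, and they should not be relied on where a single slip can do irreversible harm.

## References

Adamczyk, J., Makarenko, V., Arriojas, A., Tiomkin, S., and Kulkarni, R. Bounding the optimal value function in compositional reinforcement learning. In *Uncertainty in Artificial Intelligence*, pp. 22–32, 2023.

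Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N., and Roughgarden, T. Sketching valuation functions. In *Symposium on Discrete Algorithms*, 2012.

Barreto, A., Dabney, W., Munos, R., Hunt, J., Schaul, T., van Hasselt, H., and Silver, D. Successor features for transfer in reinforcement learning. In *Advances in Neural Information Processing Systems*, 2017.

Bertsekas, D. and Tsitsiklis, J. An analysis of stochastic shortest path problems. *Mathematics of Operations Research*, 16(3):580–595, 1991.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D., Schapire, R., and Warmuth, M. How to use expert advice. *Journal of the ACM*, 44(3):427–485, 1997.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Nangue Tasse, G., James, S., and Rosman, B. A Boolean task algebra for reinforcement learning. In *Advances in Neural Information Processing Systems*, 2020.

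Nangue Tasse, G., James, S., and Rosman, B. Generalisation in lifelong reinforcement learning through logical composition. In *International Conference on Learning Representations*, 2022.

Russo, D. and Zou, J. Controlling bias in adaptive data analysis using information theory. In *Artificial Intelligence and Statistics*, pp. 1232–1240, 2016.

Sutton, R., Precup, D., and Singh, S. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112:181–211, 1999.

Terrés-Caballero, E. and van Hoof, H. A goal-set characterization of task composition in the Boolean task algebra. arXiv:2606.04053, 2026.

Todorov, E. Compositionality of optimal control laws. In *Advances in Neural Information Processing Systems*, 2009.

Van Niekerk, B., James, S., Earle, A., and Rosman, B. Composing value functions in reinforcement learning. In *International Conference on Machine Learning*, 2019.

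---

# Supplementary Material

## A Proof for the Algebraic Identities

**Proof of Theorem 1.** Fix $(s,g,a)$. For a proper policy $\pi$, take action $a$ in $s$ and then follow $\pi$. Let $J^\pi$ be the expected sum of non-terminal rewards, and let $P^\pi$ be the probability of terminating at $g$. Then
$$\bar Q^*_M(s,g,a)=\bar r+F\big(r_M(g)-\bar r\big),\qquad\text{where } F(x)=\max_{\pi\text{ proper}}\,(J^\pi+xP^\pi).$$
The function $F$ depends on neither $M$ nor $\bar r$. It is nondecreasing, so it commutes with maxima and minima. This proves parts 2 and 3.

If $r_{M_1}(g)\in\{r_\varnothing(g),r_{\mathcal U}(g)\}$, then negation exchanges these two values and part 1 follows.

For general tasks, note that $F$ is a maximum of finitely many affine functions, so it is affine on a half-line $[x_0,\infty)$. One $x_0\ge0$ serves for all of the finitely many triples $(s,g,a)$. Under the condition on $\bar r$, the value $\bar Q^*_M(s,g,a)$ is therefore an affine function of $r_M(g)\in[r_\varnothing(g),r_{\mathcal U}(g)]$. Part 1 follows. ∎

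## B Proofs for the Regret Bound

We use Hoeffding's lemma (Hoeffding, 1963): a mean-zero variable $\xi$ with values in an interval of length $\ell$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\ell^2/8}$.

**Proof of Lemma 1.** Follow the policy of Definition 3 from $x$ until it reaches $y$. This takes finite expected time, because the state space is finite. By (1), $V_f^*(s_t)\ge r_{s_t,a_t}+\rho_{s_t,a_t}V^*_f$ at each step. Summing and taking expectations gives $V^*_f(x)\ge V^*_f(y)-L$. The same holds with $x$ and $y$ exchanged. ∎

**Proof of Lemma 2.** Write $V_i=V^*_{f_i}$ and $Q_i=Q^*_{f_i}$.

*Part 1.* We have $W=f$ on $\mathcal G$. For $x\in\mathcal S^-$ and $a=\hat\pi(x)$,
$$W(x)=\max_iQ_i(x,a)\le r_{x,a}+\rho_{x,a}W.$$
Iterating $k$ times gives
$$W(x)\le\mathbb E_{\hat\pi}\Big[\sum_{t<\min(\tau,k)}r_{s_t,a_t}+W(s_{\min(\tau,k)})\ \Big|\ s_0=x\Big].$$
Since $W$ is bounded, the expected partial sums of rewards are bounded below from every state. By Assumption 1, $\hat\pi$ is proper. Letting $k\to\infty$ gives $W\le V^{\hat\pi}_f$.

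*Part 2.* Run $\pi$ from $s$, and define
$$\xi_{i,t}=V_i(s_{t+1})-\rho_{s_t,a_t}V_i,\qquad X_i=\sum_{t<\tau}\xi_{i,t},\qquad I=\iota(s_\tau).$$
All sums below are integrable, since their terms are bounded and $\mathbb E\tau<\infty$.

By (1), $r_{s_t,a_t}\le V_i(s_t)-V_i(s_{t+1})+\xi_{i,t}$. So on every trajectory, and for every $i$,
$$\sum_{t<\tau}r_{s_t,a_t}+f_i(s_\tau)\le V_i(s)+X_i\le W(s)+X_i.$$
Setting $i=I$ and taking expectations,
$$V^\pi_f(s)-W(s)\le\mathbb EX_I. \tag{3}$$

Fix $\lambda>0$. Suppose that a function $\psi$ satisfies $\mathbb E[e^{\lambda\xi_{i,t}}\mid s_t,a_t]\le e^{\psi(s_t,a_t)}$ for every $i$, and put $\Psi=\sum_{t<\tau}\psi(s_t,a_t)$. For each $i$, the process
$$\exp\sum_{t<\min(\tau,k)}\big(\lambda\xi_{i,t}-\psi(s_t,a_t)\big),\qquad k=0,1,\dots,$$
is a nonnegative supermartingale. Fatou's lemma gives $\mathbb Ee^{\lambda X_i-\Psi}\le1$. Writing $\mu$ for the law of $I$, we obtain
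$$\mathbb E\big[\mu(I)e^{\lambda X_I-\Psi}\big]\le\sum_i\mu(i)\,\mathbb Ee^{\lambda X_i-\Psi}\le1.$$
Since $\mathbb E\log\mu(I)=-H$, Jensen's inequality gives
$$\mathbb EX_I\le\frac{H+\mathbb E\Psi}{\lambda}. \tag{4}$$

By Hoeffding's lemma we may take $\psi=\lambda^2\ell^2/8$. With $\Sigma=\mathbb E\sum_{t<\tau}\ell(s_t,a_t)^2$, this gives
$$\mathbb EX_I\le\inf_{\lambda>0}\Big(\frac H\lambda+\frac{\lambda\Sigma}8\Big)=\sqrt{H\Sigma/2}.$$
Together with (3), this proves part 2.

*Part 3.* By part 2 we may assume that $L>0$ and $H>0$. Condition on $(s_t,a_t)$, write $p=p(s_t,a_t)$, and let $y$ be a most likely next state.

We always have $|\xi_{i,t}|\le L$. If $s_{t+1}=y$, then $\xi_{i,t}\le pL$ for every $i$. The conditional mean of $\max_i\xi_{i,t}$ is therefore at most $2pL$, and so
$$\mathbb EX_I\le\mathbb E\sum_{t<\tau}\max_i\xi_{i,t}\le2LK.$$
By (3), this proves the claim when $K\le H$.

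Suppose that $K>H$, and take $\lambda=L^{-1}\sqrt{H/K}\le1/L$. The conditional variance of $\xi_{i,t}$ is at most the conditional mean of $(V_i(s_{t+1})-V_i(y))^2$, which is at most $pL^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we may take $\psi=\lambda^2L^2p$. Then (4) gives
$$\mathbb EX_I\le H/\lambda+\lambda L^2K=2L\sqrt{KH}.\qquad∎$$

**Proof of Theorem 2.** Since $\bar r<r_M$ everywhere, we have $r_M=\max_gf_{M,g}$. Apply Lemma 2 to the family $(f_{M,g})_{g\in\mathcal G}$, with $\iota(g)=g$ and $\pi=\pi^*$. Parts 1 and 2 give properness and the first display.

If the slip cost is at most $L$, Lemma 1 gives $\ell_M(s,a)\le L\,\mathbf 1\{p(s,a)>0\}$. Parts 2 and 3 then give (2). ∎

**Proof of Corollary 1.** If such a policy exists, it has $H=0$. Theorem 2 then gives equality, since regret is nonnegative.

Conversely, suppose that $V^*_M(s)=\bar V^*_M(s,g)$, and let $\pi$ be a proper optimal policy for $f_{M,g}$. Then
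$$0\ge V^\pi_M(s)-V_M^*(s)=\mathbb E_\pi\big[(r_M(s_\tau)-\bar r)\,\mathbf 1\{s_\tau\ne g\}\big].$$
As $r_M>\bar r$, we have $s_\tau=g$ almost surely, and $\pi$ is optimal for $M$ from $s$. ∎

## C Proof for Slippery Grid Worlds

**Proof of Corollary 2.** Assumption 1 holds because the grid is connected and every step has reward $-1$.

Consider the policy that always tries to move along a shortest path to a target cell. Its graph distance to the target falls by $1$ with probability at least $1-p$, and otherwise rises by at most $1$. From distance $d$, it therefore arrives in at most $d/(1-2p)$ steps on average. Two outcomes of one move are within distance $2$, so the slip cost is at most $L=2/(1-2p)$.

The same estimate shows that, for every cell $s$ and every $g\in G$,
$$V^*_{M_G}(s)\ge\bar V^*_{M_G}(s,g)\ge r_{\mathcal U}-1-\frac D{1-2p}>r_\varnothing-1.$$
An action that terminates outside $G$ has value $r_\varnothing-1$ under both $Q^*_{M_G}$ and $\max_g\bar Q^*_{M_G}$. Neither an optimal nor a composed policy takes such an action. Both are proper, so both terminate in $G$, and the regret equals the difference between their expected numbers of steps.

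For the optimal policy, $K\le pN$ and $H\le\log|G|$. Its final displacement $z\in\mathbb Z^2$ determines its goal and satisfies $\mathbb E\|z\|_1\le N$. The function
$$z\mapsto(N+1)^{-2}\Big(\frac N{N+2}\Big)^{\|z\|_1}$$
is a probability distribution on $\mathbb Z^2$. Entropy is at most cross-entropy, so
$$H\le2\log(N+1)+N\log(1+2/N)\le2\log(N+1)+2.$$
Substituting into the bound $2L\sqrt{KH}$ of (2) completes the proof. ∎

## D Proof for Sharpness

We first develop two tools that serve for both Theorem 3 and Theorem 4.

**Tree environments.** Take a finite rooted tree. Each internal node is either a *choice node* or a *chance node*, and a chance node has a distribution on its children with full support. Each leaf $y$ has a *payoff* $\nu_y(g)\in[0,LT]$ for each goal $g$. We turn the tree into an environment as follows.

- At a choice node, the agent moves to any child with reward $0$.
- At a chance node, a child $y$ is drawn and the agent moves to an auxiliary state $[y]$ with reward $0$.
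- At $[y]$, the agent either *accepts*, moving to $y$ with reward $0$, or *overrules*, moving to $[y']$ for any sibling $y'$ with reward $-L$.
- At a leaf $y$, the agent moves to any goal $g$ with reward $\nu_y(g)-LT$.

Each choice among many options is implemented by a deterministic binary tree whose extra edges have reward $0$. Two actions therefore suffice. We set $r_\varnothing=0$ and $r_{\mathcal U}=LT$.

Non-terminal rewards are nonpositive and every cycle contains an overruling, so Assumption 1 holds. The slip cost is at most $L$, and every goal can be reached with certainty from every non-terminal state. For $G\neq\varnothing$, the optimal value of $M_G$ at a leaf $y$ is $\max_{g\in G}\nu_y(g)$.

**Lemma 3.** *Let $G\ne\varnothing$, and let $\Phi$ be a function on a node and all its descendants, none of which is a choice node. Suppose that*

- *(a) $\Phi(y)\ge\max_{g\in G}\nu_y(g)$ at each leaf $y$;*
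- *(b) at each chance node, $\Phi$ is at least its mean over the children;*
- *(c) the values of $\Phi$ at siblings differ by at most $L$.*

*Then $V^*_{M_G}\le\Phi$ at all these nodes.*

*Proof.* Write $V=V^*_{M_G}$ and use induction from the leaves, where (a) applies. Suppose that $V\le\Phi$ at the children of a chance node. Overruling twice never helps, so by (c), for each child $y$,
$$V([y])=\max\Big\{V(y),\ \max_{y'}V(y')-L\Big\}\le\Phi(y).$$
Average over $y$ and apply (b). ∎

The second tool is a standard moderate deviation estimate, which we prove for completeness.

**Lemma 4.** *Let $S_R$ be a sum of $R$ independent uniform signs. For each $\theta\in(0,1)$ there is a $C_\theta$ such that, if $q\ge C_\theta$ and $R\ge C_\theta\log q$, then*
$$\Pr\big(S_R\ge\theta\sqrt{2R\log q}\big)\ge q^{-\theta}.$$

*Proof.* Fix $\kappa\in(1,1/\theta)$. Choose $a>0$ so large that a standard normal variable exceeds $a$ with probability greater than $e^{-\kappa a^2/2}$. By the central limit theorem, there is an $h_0$ such that $\Pr(S_h\ge a\sqrt h)\ge e^{-\kappa a^2/2}$ for all $h\ge h_0$.

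Put $d=\lfloor2\theta\log q/(\kappa a^2)\rfloor$ and $h=\lfloor R/d\rfloor$. Both tend to infinity with $C_\theta$, uniformly in $q$ and $R$. Divide the signs into $d$ runs, each of length at least $h$. With probability at least $e^{-\kappa a^2d/2}\ge q^{-\theta}$, every run has sum at least $a\sqrt h$. In that case
$$S_R\ge ad\sqrt h=(1-o(1))\sqrt{\theta/\kappa}\,\sqrt{2R\log q},$$
where $o(1)\to0$ as $C_\theta\to\infty$. Since $\sqrt{\theta/\kappa}>\theta$, the claim follows. ∎

**Proof of Theorem 3.** Assign to each goal $g$ a string $\sigma^g\in\{\pm1\}^T$, to be chosen below. The root is a choice node with two children.

- The *safe* child is a leaf at which every payoff is $L(T+1)/2$.
- The *risky* child begins a sequence of $T$ fair coin flips $\epsilon_1,\dots,\epsilon_T\in\{\pm1\}$. The payoff of $g$ is then $L\,|\{t:\epsilon_t=\sigma^g_t\}|$.

Fix $g$. On the risky subtree, let $\Phi$ be $L$ times the number of matches with $\sigma^g$ so far, plus $L/2$ times the number of remaining flips. Lemma 3 shows that the risky child has value at most $LT/2$ for $M_{\{g\}}$.

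Now take $M=M_{\mathcal G}$. Since $\bar r<0$, we have $f_{M,g}\le r_{M_{\{g\}}}$. Every extended value of the risky action is therefore at most $LT/2$, while every extended value of the safe action equals $L(T+1)/2$. So a composed policy takes the safe action.

Taking the risky action and accepting every outcome gives expected return $LT/2+\frac L2\,\mathbb E\max_gS^g$, where $S^g=\sum_t\epsilon_t\sigma^g_t$. The regret at the root is thus at least $\frac L2(\mathbb E\max_gS^g-1)$.

If the strings are drawn independently and uniformly, then the $S^g$ are independent copies of $S_T$. Let $x=\theta\sqrt{2T\log n}$, and note that
$$\max_gS^g\ge x\,\mathbf 1\{\max_gS^g\ge x\}-|S^1|.$$
By Lemma 4 with $q=n$, some choice of strings therefore has
$$\mathbb E\max_gS^g\ge\big(1-e^{-n^{1-\theta}}\big)\,\theta\sqrt{2T\log n}-\sqrt T.$$
Take $\theta=1-\delta/2$ and $C$ sufficiently large. ∎

## E Proof for the Minimax Regret

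This section proves Theorem 4. The constant $C$ is taken large enough at each step.

### E.1 Upper Bounds

Given a library of $k$ terminal rewards, store at each state the rank of each one's optimal value, together with one optimal action for each. This takes $k(\lceil\log_2k\rceil+1)$ bits. For any subfamily, playing the action of its highest-ranked member is greedy in the sense of Lemma 2.

For part 1, the library consists of the at most $2n$ functions $f_{M,g}$ with $M$ Boolean. It fits in $n^2\le B$ bits. The resulting policy is a composed policy, and (2) bounds its regret by $L\min\{2T,\sqrt{T\log n/2}\}$.

For part 2, let $d=\lfloor b/4\rfloor$. Partition the goals into $m=\lceil n/d\rceil\le9n/b$ blocks $\mathcal G_1,\dots,\mathcal G_m$ of size at most $d$. The library consists of all $r_{M_G}$ with $G$ inside one block. Its size is at most $n2^d\le B^{1/2}(2B)^{1/4}$, so it fits in $B$ bits. Every $G\subseteq\mathcal G$ satisfies $r_{M_G}=\max_ir_{M_{G\cap\mathcal G_i}}$. Lemmas 1 and 2 bound the regret by
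$$L\sqrt{T\log m/2}\le L\sqrt{T\log(n/b)}.$$

### E.2 A Family of Goal Sets

For the lower bounds we build $B+1$ goal sets and $B+1$ trees, such that each tree is much more valuable for its own goal set than for any other.

The construction uses integers $w\ge3$ and $j,u,R\ge1$, with $R\le T$ and
$$w^3j\le n,\qquad wj\ge b. \tag{5}$$
Put $q=w^2$, and identify $[q]\times[j]\times[w]$ with a subset of the goals. A *word* $c:[q]\times[j]\to[w]$ defines the goal set
$$G_c=\{(i,k,c(i,k)):i\in[q],\ k\in[j]\}.$$

The number $Z$ of places where a uniformly random word agrees with a fixed word is binomial with mean $wj$. Hence
$$\Pr(Z\ge3wj)\le3^{-3wj}\,\mathbb E3^Z\le(e^2/27)^{wj}\le2^{-wj}.$$
Greedy selection yields at least $2^{wj}\ge2^b\ge B+1$ words, any two of which agree in fewer than $3wj$ places. Let $\mathcal C$ be a set of $B+1$ of them.

### E.3 A Tree for Each Goal Set

For $c\in\mathcal C$, let $\mathcal T_c$ be the tree of histories of the following two-stage random process. All its internal nodes are chance nodes.

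*Selection.* For each $i\in[q]$, take a graph made of $j$ paths of length $u$ that share one endpoint, the centre. The other endpoint of path $k$, its *tip*, carries the goal $(i,k,c(i,k))$. Token $i$ starts at the centre and makes $2u^2$ steps of simple random walk, absorbed at the tips. The tokens move one after another. A token that ends at a tip *holds* the goal there.

The distance from the centre is a reflected simple random walk, which takes $u^2$ steps on average to reach $u$. By Markov's inequality, each token holds a goal with probability at least $1/2$. If $j=u=1$, this stage is deterministic and every token holds a goal.

*Race.* There are then $R$ independent rounds. In each round, each token scores one point with probability $\alpha$ and otherwise scores nothing. The joint law within a round is specified in Section E.5. Let $x_i$ denote the score of token $i$.

*Payoffs.* A goal held by token $i$ has payoff $L\max\{\alpha R,x_i\}$. Every other goal has payoff $L\alpha R$.

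Selection proceeds in small steps so that changing many of the held goals requires many overrulings. The next lemma makes this precise.

**Lemma 5.** *Let $\lambda>0$ and $\phi=\log(1-\alpha+\alpha e^\lambda)$. Suppose that $j=u=1$ or that $\lambda uw\ge2$. For distinct $c,c'\in\mathcal C$, the optimal value of $M_{G_{c'}}$ at the root of $\mathcal T_c$ is at most*
$$v_-=\frac L\lambda\big(R\phi+\log(4w)\big).$$

*Proof.* Let $\chi_{ik}=\mathbf 1\{c(i,k)=c'(i,k)\}$ and $\delta_i=\frac1j\sum_k\chi_{ik}$. When token $i$ is on path $k$ at distance $d$ from the centre, put
$$h_i=\delta_i+(\chi_{ik}-\delta_i)\,d/u\ \in[0,1].$$
This is linear along each path, and its value at the centre is its mean over the neighbours of the centre. So $h_i$ is a martingale. It changes by at most $1/u$ in one step.

After $t$ rounds of the race, put $Y_i=e^{\lambda x_i-t\phi}$, with $Y_i=1$ before the race begins. Define
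$$\Phi=\frac L\lambda\Big(R\phi+\log\Big(w+\sum_{i}h_iY_i\Big)\Big).$$
We check the conditions of Lemma 3 for $G=G_{c'}$.

(a) Jensen's inequality gives $\phi\ge\lambda\alpha$, so $\Phi\ge L\alpha R$. If at a leaf token $i$ holds a goal of $G_{c'}$, then $h_i=1$ and $\Phi\ge\frac L\lambda(R\phi+\log Y_i)=Lx_i$.

(b) During selection, the $Y_i$ are constant and the $h_i$ are martingales. During the race, the $h_i$ are constant and the $Y_i$ are martingales. So $\sum_ih_iY_i$ is a martingale, and (b) follows from the concavity of the logarithm.

(c) Between siblings in the race, each $Y_i$ differs by a factor of at most $e^\lambda$, so $\Phi$ differs by at most $L$. Between siblings in selection, only one $h_i$ differs, and by at most $2/u$. The argument of the logarithm is at least $w$, so $\Phi$ differs by at most $2L/(\lambda uw)$. This is at most $L$ if $\lambda uw\ge2$. If $j=u=1$, selection has no distinct siblings.

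At the root, $\sum_ih_iY_i=\sum_i\delta_i<3w$ by the choice of $\mathcal C$. Lemma 3 gives the claim. ∎

### E.4 From a Value Gap to Regret

Suppose that, for every $c\in\mathcal C$, the optimal value of $M_{G_c}$ at the root of $\mathcal T_c$ is at least $v_+>v_-$. Suppose also that each trajectory through $\mathcal T_c$ has at most $T$ random transitions. We claim that
$$\mathcal R(n,T,L,B)\ge(v_+-v_-)/2. \tag{6}$$

For each $\zeta\in\{0,1\}^{\mathcal C}$, build a tree whose root is a choice node with children $0$ and $1$. Child $a$ is also a choice node. Its children are the roots of the trees $\mathcal T_c$ with $\zeta_c=a$, together with one leaf whose payoffs are all zero. For the task $M_{G_c}$, action $\zeta_c$ at the root has optimal value at least $v_+$. By Lemma 5, the other action has optimal value at most $v_-$.

There are $2^{B+1}$ such environments. Any encoder therefore assigns the same string to the root for two of them, say $\zeta\ne\zeta'$. Choose $c$ with $\zeta_c\ne\zeta'_c$.

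Given $G_c$ and started at the root, the decision rule has the same distribution over its first action in both environments. In one of them it takes the worse action with probability at least $1/2$. Its expected return after any action is at most that action's optimal value, which proves (6).

### E.5 Choosing the Parameters

**Independent scores.** In the first two cases below, the tokens score independently with $\alpha=1/2$, and we take $\lambda=\sqrt{8\log(4w)/R}$. Hoeffding's lemma gives $\phi\le\lambda/2+\lambda^2/8$. For large $w$, it follows that
$$v_-\le L\Big(\frac R2+\sqrt{\frac{R\log(4w)}2}\Big)\le L\Big(\frac R2+0.75\sqrt{R\log w}\Big).$$

To obtain $v_+$, let the agent accept every outcome in $\mathcal T_c$. Every held goal lies in $G_c$. Assume that $R\ge C_{0.9}\log q$. Since $2x_i-R$ is distributed as $S_R$ and $q=w^2$, Lemma 4 shows that each token holds a goal and has
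$$x_i\ge R/2+0.9\sqrt{R\log w}$$
with probability at least $q^{-0.9}/2$. These events are independent, so one of them occurs with probability at least $1-e^{-q^{0.1}/2}$. Every payoff is at least $LR/2$. For large $w$ we may therefore take $v_+=L(R/2+0.85\sqrt{R\log w})$, and
$$v_+-v_-\ge0.1\,L\sqrt{R\log w}. \tag{7}$$

*Case 1: $b\le n/C$ and $T\ge n/b$.* Take
$$w=\lfloor(n/b)^{1/3}\rfloor,\qquad j=b,\qquad u=\big\lfloor\sqrt{T/(3q)}\big\rfloor,\qquad R=qu^2.$$
Then (5) holds and $w$ is large. Since $T\ge w^3\ge3q$, we have $u\ge1$. Hence $R\ge T/12$ and $R\ge q\ge C_{0.9}\log q$.

There are at most $2qu^2+R=3R\le T$ random transitions, and $\lambda uw=\lambda\sqrt R\ge2$. By (6) and (7), $\mathcal R=\Omega\big(L\sqrt{T\log(n/b)}\big)$. This proves part 2.

*Case 2: $b\le n^{1/4}$ and $T\ge C_{0.9}\log n$.* Take $w=\lfloor n^{1/3}\rfloor$, $j=u=1$ and $R=T$. Then (5) holds, $R\ge C_{0.9}\log q$, and only the race is random. By (6) and (7), $\mathcal R=\Omega(L\sqrt{T\log n})$.

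**Correlated scores.** Short episodes require a different race.

*Case 3: $b\le n^{1/4}$ and $T\le\frac1{18}\log_2n$.* Let $d=\lfloor n^{1/(3T)}\rfloor\ge64$, and take $w=d^T$, $j=u=1$ and $R=T$. Since $\lfloor z\rfloor\ge z^{3/4}$ for $z\ge64$, we have $n^{1/4}\le w\le n^{1/3}$, so (5) holds.

Identify the $q=(d^2)^T$ tokens with the strings of length $T$ over an alphabet of $d^2$ letters. In round $t$ a uniform letter is drawn, and every token with that letter in position $t$ scores. Then $\alpha=d^{-2}$. Some token scores in every round, so we may take $v_+=LT$.

With $\lambda=2\log d$ we have $\phi\le\log2$, and so
$$v_-\le L\,\frac{(T+2)\log2+T\log d}{2\log d}\le L\Big(\frac{T+2}{12}+\frac T2\Big)\le\frac34LT.$$
By (6), $\mathcal R\ge LT/8$.

Finally, suppose that $b\le n^{1/4}$ and $\frac1{18}\log_2n<T<C_{0.9}\log n$. The minimax regret is nondecreasing in $T$. Applying Case 3 with $\lfloor\frac1{18}\log_2n\rfloor$ in place of $T$ gives $\mathcal R=\Omega(L\log n)=\Omega(LT)$. Together with Cases 2 and 3, this proves part 1 and completes the proof of Theorem 4. ∎
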